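# Sampling the Ising Model on Dense Graphs with Nearly Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a dense graph one must read to sample from its Ising model. For the ferromagnetic model with coupling $\beta/n$ and no external field, $O(n\log^6(n/\varepsilon))$ adjacency queries and polynomial time suffice for total variation error $\varepsilon$. This holds for every $n$-vertex graph and every fixed $\beta>0$, and $\Omega(n)$ queries are necessary for small constant $\varepsilon$. On sequences converging to a connected graphon $W$, and for $\varepsilon\ge n^{-1/5}$, we also reduce the expected running time to $\varepsilon^{-2}n\,\mathrm{polylog}(n)$. This includes the critical case $\beta\lambda_1(W)=1$, where Glauber dynamics can need superpolynomial time. In contrast, two related tasks need $\Omega(n^2)$ queries in the worst case: approximating the partition function for $\beta>1$, and sampling the Potts model with at least three colors for $\beta$ above its mean-field critical value.

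**1998 ACM Subject Classification** G.3 Probability and Statistics

**Keywords and phrases** Spin systems, Ising model, graphons, sublinear algorithms, phase transitions

## 1 Introduction

Drawing a random configuration of a spin system is a basic task in statistical physics and statistical inference. For the ferromagnetic Ising model it can be done in polynomial time on every graph [15, 23, 14]. Recent algorithms take $\widetilde O(n^2)$ time in zero field [11], and near-linear time on bounded degree graphs at the uniqueness threshold [20]. These algorithms read the whole graph. On a dense graph, however, the input has order $n^2$ bits and the output has only $n$. How much of the graph has to be read, and how does the answer depend on the phase diagram?

Acharyya and Štefankovič [1] studied Glauber dynamics on dense graphs converging to a graphon $W$. They proved mixing in $O(n\log n)$ steps if $\beta\lambda_1(W)<1$ and exponentially slow mixing if $\beta\lambda_1(W)>1$. A step can be simulated with a constant expected number of queries (cf. [13, 26]), so their result gives a sublinear sampler at high temperature. This approach breaks down at the critical point. There Glauber dynamics needs $\Theta(n^{3/2})$ steps on the complete graph [17] and superpolynomially many on other sequences [1]. The Swendsen–Wang algorithm needs $\Theta(n^{1/4})$ rounds on the complete graph [18], each taking at least linear time.

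We show that $n\,\mathrm{polylog}(n)$ queries suffice at every fixed temperature, with no assumption on the graph. This is optimal up to the logarithmic factors. For sequences with a connected limit we obtain the same bound on the running time. For the Potts model we prove that every sampler must, in the worst case, read a constant fraction of the input. Thus the continuous transition of the Ising model and the discontinuous transition of the Potts model are separated by an unconditional, nearly quadratic gap in query complexity.

Both bounds come from the dominant phases. Slow mixing is caused by a barrier between two phases, but the number of queries is governed by the difference between their *energies*. If two dominant phases have different energies, then changing $O(n)$ random edges decides which one wins, and a sampler has to notice the change. We prove a quantitative statement that this never happens in a dense Ising ferromagnet. It allows us to replace the graph by a short sequence of sparse random subgraphs, each biased toward the current configuration.

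## 2 Background

We write $\mu[f]$ for the expectation of $f$ under $\mu$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ may change from line to line. They are absolute in Sections 2, 5 and 6. Elsewhere they may depend on $\beta$ and, where these occur, on $W$ and $q$.

### 2.1 Ising Model

Let $J$ be a symmetric $n\times n$ matrix with zero diagonal and let $h\in\mathbb R^n$. For $\sigma\in\{-1,1\}^n$ put
$$\mathcal H(\sigma)=\tfrac12\sigma^TJ\sigma+h\cdot\sigma,\qquad Z=2^{-n}\sum_\sigma e^{\mathcal H(\sigma)},\qquad \mu_{J,h}(\sigma)=\frac{2^{-n}e^{\mathcal H(\sigma)}}{Z}.$$
We call $Z$ the *partition function*. The model is a *ferromagnet* if $J$ has nonnegative entries and $h=0$. In that case $\mu_{J,0}[\sigma_u\sigma_v]\ge0$ by Griffiths' inequality.

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$, $n\ge 2$, with adjacency matrix $A$ and maximum degree at most $d$, where $1\le d\le n$. Its Ising model $\mu_G$ is the ferromagnet with $J=\beta A/d$. Unless stated otherwise $d=n$, which is the normalization of [1, 17].

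▶ **Proposition 1** ([15, 23, 14]). *Given a graph in full, with the same bounded positive coupling on every edge, one can sample from its zero-field Ising model within total variation distance $\delta$ in time polynomial in $n$ and $\log(1/\delta)$.*

### 2.2 Queries and Glauber Dynamics

The graph is stored in an $n\times d$ table. Row $v$ contains each neighbor of $v$ once, and its other cells are blank. A *query* reads one cell. For $d=n$ we take the table to be the adjacency matrix. An *$\varepsilon$-sample* from $\mu$ is a random configuration whose law is within total variation distance $\varepsilon$ of $\mu$. In running times, a query, an elementary operation on real numbers, and a draw of a uniform random number each cost one unit.

A step of *Glauber dynamics* for $\mu_{J,h}$ chooses a uniform vertex $u$ and replaces $\sigma_u$ by a random sign with mean $\tanh(h_u+(J\sigma)_u)$.

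### 2.3 Convergent Sequences and Graphons

A *graphon* is a symmetric measurable $W:[0,1]^2\to[0,1]$. It is the kernel of a compact self-adjoint operator $T_W$ on $L^2[0,1]$, whose largest eigenvalue is $\lambda_1(W)=\|T_W\|$. We write $G_n\to W$ for convergence in cut distance, where $G_n$ has $n$ vertices. We identify vectors in $\mathbb R^n$ with step functions on $[0,1]$.

▶ **Definition 2.** A graphon $W$ is *connected* if $\int_{S\times S^c}W>0$ whenever $0<|S|<1$.

The following facts are standard. For the first see [19, Chapters 8 and 11]; the second is the Perron–Frobenius theorem for kernels.

▶ **Proposition 3.**
1. *If $G_n\to W$, the vertices can be labeled so that $A/n\to T_W$ in operator norm.*
2. *If $W$ is connected, then $\lambda_1(W)$ is simple and has an almost everywhere positive eigenfunction.*

We use this labeling only in the analysis.

### 2.4 Free Energy and Relative Entropy

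For $m\in[-1,1]^n$ let $\pi_m$ be the product measure on $\{-1,1\}^n$ with mean $m$. The *free energy* of the profile $m$ is
$$F(m)=-\tfrac12m^TJm-h\cdot m+\sum_u I(m_u),\qquad I(t)=\int_0^t\operatorname{artanh}=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$
Its minimizers are the *dominant phases*. Put $\Delta(m)=F(m)-\min F$. Jensen's inequality gives $Z\ge e^{-\min F}$.

For the relative entropy $\mathrm{KL}$ we use the chain rule, the data processing inequality, Pinsker's inequality, and the bound $\nu[f]\le \mathrm{KL}(\nu\|\mu)+\log\mu[e^f]$. The relative entropy of two Bernoulli laws satisfies
$$\frac{(r-s)^2}{2\max(r,s)}\le \mathrm{kl}(r,s)\le\frac{(r-s)^2}{s(1-s)}.\tag{1}$$

Suppose that $\Pr(|X-x_0|\ge t)\le e^{\ell-t^2/v}$ for all $t\ge0$, where $\ell\ge1$. The same probability is then at most $e^{1-t^2/(\ell v)}$. By the standard properties of sub-Gaussian variables [25, Sections 2.5–2.6],
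$$\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{C\ell v\lambda^2}\qquad\text{for all }\lambda\in\mathbb R.\tag{2}$$

## 3 Main Results and Related Works

### 3.1 Results for Sampling

Our first theorem applies to every graph.

▶ **Theorem 4.** *Fix $\beta>0$. There is an algorithm which, for every $n$-vertex graph $G$ and every $\varepsilon\in(0,1/2]$, outputs an $\varepsilon$-sample from $\mu_G$ using $O(n\log^6(n/\varepsilon))$ queries. Its running time is polynomial in $n$ and $\log(1/\varepsilon)$.*

*More generally, for maximum degree at most $d$ and coupling $\beta/d$, it uses $O\big((n^2/d)\log^6(n/\varepsilon)\big)$ queries.*

Since one can also read all $nd$ cells, $O(n^{3/2}\log^3(n/\varepsilon))$ queries suffice for every $d$. The next theorem bounds the running time.

▶ **Theorem 5.** *Fix $\beta>0$ and a connected graphon $W$. There is an algorithm with the following property. If $G_n\to W$, then for all large $n$ and all $\varepsilon\in[n^{-1/5},1/2]$ it outputs an $\varepsilon$-sample from $\mu_{G_n}$ in expected time*
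1. *$O(n\log n)$ if $\beta\lambda_1(W)\ne1$;*
2. *$O(\varepsilon^{-2}n\log^{13}n)$ if $\beta\lambda_1(W)=1$.*

For dense graphs Theorem 4 is nearly optimal, and it has no analogue for counting.

▶ **Theorem 6.** *Let $d=n$.*
1. *For every $\beta>0$ there is $\varepsilon_0>0$ such that an algorithm which outputs an $\varepsilon_0$-sample from $\mu_G$ for every $G$ makes $\Omega(n)$ queries in the worst case.*
2. *For every $\beta>1$, an algorithm which approximates $Z$ within a factor $2$ with probability $2/3$ for every $G$ makes $\Omega(n^2)$ queries in the worst case.*

The auxiliary subgraph used for Theorem 4 is a Bernoulli version of the Poisson minibatch of Zhang and De Sa [26]. They follow it by a single-site update and compare the result with Glauber dynamics. We resample all spins at once. In random-cluster terms this is a form of the field dynamics of Chen, Feng, Yin and Zhang [7], which Chen and Zhang [8] applied to the Ising model in an external field. Repeated sparsification has also been used for spanning trees and other entropically independent distributions, given estimates of their marginals [2, 3]. Our analysis uses the tensorization of the "less noisy" order on channels (see [22]) and the localization viewpoint of [9].

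Theorem 5.1 is a modest step beyond [1] and the work on mixing within a phase [17, 12, 21]. The main point of Theorem 5 is the critical case. There we use a Gaussian auxiliary field, as in the polynomial time sampler of Koehler, Lee and Risteski [16]. We learn the law of this field by interpolating from values far outside its typical range.

**Remark (what remains open).** We do not know whether near-linear *time* is possible on all dense graphs. We also do not know whether the bound $n^2/d$ is tight for any $d$ polynomially smaller than $n$.

### 3.2 Results for Phase Diagram

A dense ferromagnet can have several dominant phases, and they can be degenerate. For example, the graph may consist of weakly linked parts, some ordered and some critical. The next theorem says that the energies of the edges are stable in all such cases.

▶ **Theorem 7.** *Let $\mu$ be a ferromagnet on $n$ vertices. Suppose that the row sums of $J$ are at most $D$ and that $\|J\|_F^2\le\Lambda$, where $D\ge1$ and $\Lambda\ge2$. Then every probability measure $\nu$ satisfies*
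$$\sum_{u,v}J_{uv}\big(\nu[\sigma_u\sigma_v]-\mu[\sigma_u\sigma_v]\big)^2\le C\,D\Lambda\log(n\Lambda)\,\mathrm{KL}(\nu\|\mu),$$
*where $C$ is an absolute constant.*

For a dense graph the factor in front of the relative entropy is $O(\log n)$ at every fixed temperature. The proof has two ingredients. One is a covering argument in the style of [6, 4], with a loss that is only polynomial in $n$ for dense graphs. The other is convexity of $F$ in the variables $m_u^2$, a device familiar from nonlinear elliptic problems [5].

The $q$-state *Potts model* gives a coloring $\sigma\in\{1,\dots,q\}^V$ the weight $\exp\big(\frac\beta n\sum_{uv\in E}\mathbf 1\{\sigma_u=\sigma_v\}\big)$. Let $\beta_q=\frac{2(q-1)}{q-2}\log(q-1)$.

▶ **Theorem 8.** *Let $q\ge3$ and $\beta>\beta_q$. An algorithm which outputs a $\frac14$-sample from the Potts model for every $n$-vertex graph makes $\Omega(n^2)$ queries in the worst case.*

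## 4 Organization

Section 5 compares an Ising measure with product measures. Section 6 uses this comparison to prove Theorem 7. We prove Theorem 4 in Section 7 and Theorem 5 in Section 8. Sections 9 and 10 contain the lower bounds for the Ising and Potts models. Three lemmas from Section 8 are proved in the Appendix.

## 5 Comparison with Product Measures

The following lemma allows couplings and fields of either sign.

▶ **Lemma 9.** *Suppose that $\|J\|_F^2\le\Lambda$ with $\Lambda\ge2$. For every set $\mathcal A$ of configurations,*
$$2^{-n}\sum_{\sigma\in\mathcal A}e^{\mathcal H(\sigma)}\le(n\Lambda)^{C\Lambda}\max_m e^{-F(m)}\pi_m(\mathcal A)^{1/2}.\tag{3}$$
*Consequently,*
$$\mu_{J,h}(\mathcal A)\le(n\Lambda)^{C\Lambda}\max_m e^{-\Delta(m)}\pi_m(\mathcal A)^{1/2}.\tag{4}$$

**Proof.** Write $J=P-N+B$, where $P$, $-N$ and $B$ are the spectral parts of $J$ with eigenvalues above $1/16$, below $-1/16$, and in between. Then $P$ and $N$ are positive semidefinite, $\operatorname{rank}P\le256\Lambda$, and $\operatorname{tr}N\le16\Lambda$.

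The vectors $P\sigma$ lie in a ball of radius $\sqrt{\Lambda n}$ in the range of $P$. This ball has an $n^{-1/2}$-net with at most $(1+2n\sqrt\Lambda)^{256\Lambda}$ points. For each net point $w$, Brouwer's theorem gives $m\in(-1,1)^n$ with
$$m=\tanh\big(h+w+(J-P)m\big).$$

Suppose that $\|P\sigma-w\|\le n^{-1/2}$ and put $\xi=\sigma-m$. We have $\log(2^n\pi_m(\sigma))=\sum_uI(m_u)+\operatorname{artanh}(m)\cdot\xi$. Expanding $\mathcal H$ around $m$ gives
$$\begin{aligned}
\mathcal H(\sigma)-\log(2^n\pi_m(\sigma))&=-F(m)+(Pm-w)\cdot\xi+\tfrac12\xi^TJ\xi\\
&=-F(m)+(P\sigma-w)\cdot\xi+\tfrac12\xi^T(B-P-N)\xi\\
&\le-F(m)+2+\tfrac12\xi^TB\xi .
\end{aligned}$$
By Cauchy–Schwarz, such configurations contribute at most
$$e^{2-F(m)}\,\pi_m(\mathcal A)^{1/2}\,\pi_m\big[e^{\xi^TB\xi}\big]^{1/2}$$
to the left side of (3).

Since $J_{uu}=0$, we have $B_{uu}\le N_{uu}$. The diagonal of $B$ therefore contributes at most $4\operatorname{tr}N\le64\Lambda$ to $\xi^TB\xi$. The off-diagonal part $B^\circ$ satisfies $\|B^\circ\|\le1/8$ and $\|B^\circ\|_F^2\le\Lambda$.

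Under $\pi_m$ the $\xi_u$ are independent and centered, and $\mathbb Ee^{t\xi_u}\le e^{t^2/2}$. Let $\xi'$ be an independent copy of $\xi$, and let $g,g'$ be independent standard Gaussian vectors. Apply the decoupling inequality [25, Theorem 6.1.1], and then the moment bound to $\xi$ and $\xi'$ in turn:
$$\mathbb Ee^{\xi^TB^\circ\xi}\le\mathbb Ee^{4\xi^TB^\circ\xi'}\le\mathbb Ee^{4g^TB^\circ g'}=\prod_i\big(1-16\lambda_i(B^\circ)^2\big)^{-1/2}\le e^{16\Lambda}.$$
Summing over the net proves (3). Dividing by $Z\ge e^{-\min F}$ proves (4). ◀

## 6 Phase Diagram

In this section the model is a ferromagnet with row sums at most $D$, where $D\ge1$. Since $F(|m|)\le F(m)$, there is a dominant phase $m^*\ge0$. We first show that a profile with nearly minimal free energy has nearly the same edge energies as $m^*$.

▶ **Lemma 10.** *For every $m\in[-1,1]^n$,*
$$\sum_{u,v}J_{uv}(m_um_v-m_u^*m_v^*)^2\le48D\,\Delta(m).$$

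**Proof.** Both sides are sums over the connected components of $J$, so assume there is one component. The derivative of $I$ is infinite at $\pm1$. Hence $m^*$ is an interior point and $\operatorname{artanh}m^*=Jm^*$. It follows that $m^*$ is either zero or strictly positive.

**Case I: $m^*=0$.** The Hessian of $F$ at zero is positive semidefinite, so $m^TJm\le\|m\|^2$. Thus $\Delta(m)\ge\frac1{12}\sum_um_u^4$, while $\sum_{u,v}J_{uv}m_u^2m_v^2\le D\sum_um_u^4$.

**Case II: $m^*>0$.** Put $r_u=m_u/m_u^*$ and $\delta_u=m_u^2-(m_u^*)^2$. The power series of $I$ shows that $I(\sqrt s)-s^2/12$ is convex on $[0,1]$. Therefore
$$I(m_u)-I(m_u^*)\ge\frac{\operatorname{artanh}m_u^*}{2m_u^*}\,\delta_u+\frac{\delta_u^2}{12}
=\frac12\sum_vJ_{uv}m_u^*m_v^*(r_u^2-1)+\frac{\delta_u^2}{12}.$$
Sum over $u$ and add the change in the quadratic term of $F$, which is $-\frac12\sum_{u,v}J_{uv}m_u^*m_v^*(r_ur_v-1)$. This gives
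$$\Delta(m)\ge\frac1{12}\sum_u\delta_u^2+\frac14\sum_{u,v}J_{uv}m_u^*m_v^*(r_u-r_v)^2.\tag{5}$$
For a pair of vertices, named so that $m_v^*\le m_u^*$, write
$$m_um_v-m_u^*m_v^*=\frac{m_v^*}{m_u^*}\,\delta_u+m_um_v^*(r_v-r_u).$$
The square of this is at most $2\delta_u^2+2m_u^*m_v^*(r_u-r_v)^2$. Hence the left side of the lemma is at most
$$4D\sum_u\delta_u^2+2\sum_{u,v}J_{uv}m_u^*m_v^*(r_u-r_v)^2,$$
and (5) finishes the proof. ◀

**Proof of Theorem 7.** Let $a$ be a symmetric matrix with $\sum_{u,v}J_{uv}a_{uv}^2=1$, and put $f(\sigma)=\sum_{u,v}J_{uv}a_{uv}\sigma_u\sigma_v$. Then $\pi_m[f]=f(m)$. By Lemma 10 and Cauchy–Schwarz,
$$(f(m)-f(m^*))^2\le48D\,\Delta(m).$$
Flipping $\sigma_u$ changes $f$ by at most $4\sum_vJ_{uv}|a_{uv}|$. The squares of these numbers sum to at most $16D$, so McDiarmid's inequality gives
$$\pi_m\big(|f-f(m)|\ge t/2\big)\le2e^{-t^2/(32D)}.$$
For each $m$, either $\Delta(m)\ge t^2/(192D)$ or $|f(m)-f(m^*)|\le t/2$. Thus (4) yields
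$$\mu\big(|f-f(m^*)|\ge t\big)\le(n\Lambda)^{C\Lambda}e^{-t^2/(192D)}.$$
By (2), for every real $\lambda$,
$$\lambda(\nu[f]-\mu[f])\le\mathrm{KL}(\nu\|\mu)+C\lambda^2D\Lambda\log(n\Lambda).$$
Optimize over $\lambda$, and take $a_{uv}$ proportional to $\nu[\sigma_u\sigma_v]-\mu[\sigma_u\sigma_v]$. ◀

## 7 Upper Bound for the Number of Queries

We prove Theorem 4 for general $d$. Write $\mu=\mu_G$, and for an edge $e=uv$ let $\phi_e=\mathbf 1\{\sigma_u=\sigma_v\}$. Put $j=\beta/d$ and $x=e^{2j}-1=O(1/d)$, so that
$$\mu(\sigma)\propto\prod_{e\in E}(1+x\phi_e).$$

**Choice of parameters:** For a sufficiently large constant $C_0=C_0(\beta)$ let
$$L=\lceil4\log_2(n/\varepsilon)\rceil,\qquad K=C_0L^5\,\frac nd,\qquad a=Kx,\qquad a'=\frac{a+x}{1+x},\qquad b=\frac{4x}K.$$
If $(K+1)x>1/2$, then $d=O(K)$. In that case we read all $O(Kn)$ cells and apply Proposition 1. So assume $(K+1)x\le1/2$. Then $a\le a'\le1/2$ and $a'-a\le x\le4j$. In particular $b\le16j/K$.

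**Defining the chain:** One round moves from $\sigma$ to $\sigma'$ as follows.

1. Form $H\subseteq E$ by including each edge $e$ independently, with probability $a'$ if $\phi_e(\sigma)=1$ and with probability $a$ otherwise.
2. Draw $\sigma'$ with probability proportional to $\prod_{e\in H}(1+\phi_e(\sigma')/K)$.

To carry out step 1, query each cell independently with probability $a'$. If a cell in row $v$ contains $u>v$, keep $uv$ with probability $1$ when $\sigma_u=\sigma_v$ and with probability $a/a'$ otherwise. The expected number of queries is $a'nd=O(Kn)$. Step 2 samples a ferromagnetic Ising model on the known graph $H$ and needs no queries.

If $\sigma\sim\mu$, the joint law of $(\sigma,H)$ is proportional to
$$(1-a)^{|E\setminus H|}\prod_{e\in H}(a+x\phi_e).$$
So step 2 draws from the conditional law of $\sigma$ given $H$, and $\mu$ is stationary. When $\sigma\sim\nu$, let $\nu\mathsf H$ be the law of $H$ and $\nu'$ the law of $\sigma'$. Data processing gives
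$$\mathrm{KL}(\nu'\|\mu)\le\mathrm{KL}(\nu\mathsf H\|\mu\mathsf H).\tag{6}$$

It remains to show that $H$ carries little information about $\sigma$. Conditioning on $H$ produces a sparse model, for which Theorem 7 is too weak. We therefore compare $H$ with a different observation, which leaves the model dense. *Mark* each edge $e$ independently with probability $b\phi_e(\sigma)$. Let $\nu\mathsf T$ be the law of the marked set when $\sigma\sim\nu$.

▶ **Lemma 11.** *For every $\nu$ we have $\mathrm{KL}(\nu\mathsf H\|\mu\mathsf H)\le\mathrm{KL}(\nu\mathsf T\|\mu\mathsf T)$.*

**Proof.** Each observation consists of one bit per edge, and the bits are independent given $\sigma$. Replace the bits of $\mathsf H$ by those of $\mathsf T$, one edge at a time.

When edge $e$ is replaced, let $O$ denote all the other bits. Put $r=\nu[\phi_e\mid O]$ and $s=\mu[\phi_e\mid O]$. By the chain rule, the relative entropy is that of $O$ plus the expected conditional relative entropy of the bit at $e$. The first term does not change. For the second, (1) gives
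$$\mathrm{kl}\big(a+(a'-a)r,\;a+(a'-a)s\big)\le\frac{2x^2}a(r-s)^2=\frac b2(r-s)^2\le\mathrm{kl}(br,bs).$$
So no replacement decreases the relative entropy. ◀

▶ **Lemma 12.** *For every $\nu$ we have $\mathrm{KL}(\nu\mathsf T\|\mu\mathsf T)\le\frac12\mathrm{KL}(\nu\|\mu)+\varepsilon^2/16$.*

**Proof.** Inspect the edges in an independent uniformly random order, revealing whether each is marked. Let $\nu_i$ and $\mu_i$ be the conditional laws of $\sigma$ after $i$ inspections. Expectations below are taken with $\sigma\sim\nu$. The chain rule gives $\mathbb E\,\mathrm{KL}(\nu_i\|\mu_i)\le\mathrm{KL}(\nu\|\mu)$ and
$$\mathrm{KL}(\nu\mathsf T\|\mu\mathsf T)=\sum_{i=0}^{|E|-1}\frac1{|E|-i}\,\mathbb E\sum_{e\text{ not inspected}}\mathrm{kl}\big(b\nu_i[\phi_e],b\mu_i[\phi_e]\big).\tag{7}$$

An edge found to be marked forces its endpoints to agree. An edge found to be unmarked has its weight multiplied by $1-b\phi_e$, which changes its coupling to $j+\frac12\log(1-b)\ge j/2$. Contract the components of the marked edges found so far. Then $\mu_i$ is a ferromagnet on the contracted vertices, with some matrix $J'$, and $\nu_i$ is a measure on the same space. Each edge between two components contributes a number in $[j/2,j]$ to the corresponding entry of $J'$.

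Griffiths' inequality gives $\mu_i[\phi_e]\ge1/2$. By (1), for $e=uv$,
$$\mathrm{kl}\big(b\nu_i[\phi_e],b\mu_i[\phi_e]\big)\le b\big(\nu_i[\sigma_u\sigma_v]-\mu_i[\sigma_u\sigma_v]\big)^2.\tag{8}$$
This vanishes for edges inside a component.

Suppose first that all components have at most $L$ vertices. The row sums of $J'$ are at most $\beta L$. Its entries are at most $\beta L^2/d$ and sum to at most $\beta n$, so $\|J'\|_F^2\le\beta^2L^2n/d$. By (8), the bound $b\le16j/K$, and Theorem 7, the inner sum in (7) is at most
$$\frac{CL^4n}{Kd}\,\mathrm{KL}(\nu_i\|\mu_i).$$
Since $\sum_i(|E|-i)^{-1}\le L$, these terms contribute at most $\frac12\mathrm{KL}(\nu\|\mu)$ when $C_0$ is large.

A component with more than $L$ vertices contains a tree of $L$ marked edges. The graph $G$ has at most $n(4d)^L$ trees with $L$ edges. So such a component appears with probability at most $n(4db)^L\le n2^{-L}$. By (8), this event contributes at most $4b|E|\cdot n2^{-L}\le n^22^{-L}\le\varepsilon^2/16$ to (7). ◀

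**Proof of Theorem 4.** Start from the uniform distribution, whose relative entropy with respect to $\mu$ is at most $\beta n$. By (6) and Lemmas 11 and 12, after $T$ rounds the relative entropy is at most $2^{-T}\beta n+\varepsilon^2/8$. For a suitable $T=O(L)$, Pinsker's inequality bounds the total variation distance by $\varepsilon/2$.

Implement step 2 by Proposition 1 with error $\varepsilon/(4T)$. The total number of queries is binomial with mean at most $CKnT$. Stop with an arbitrary output if it exceeds $2CKnT$. By the Chernoff bound this has probability at most $\varepsilon/4$. Finally, $KnT=O(L^6n^2/d)$. ◀

## 8 Upper Bound for the Running Time

In this section $W$ is connected, $G_n\to W$, $n$ is large, $J=\beta A/n$ and $\mu=\mu_{G_n}$. We begin with a cheap implementation of Glauber dynamics, a variant of the two-coin method (see [13]).

▶ **Lemma 13.** *Suppose that $|R_{uv}|\le\kappa/n$ and $|h_u|\le\kappa$ for a constant $\kappa$, and that each entry can be computed in constant time. Then a step of Glauber dynamics for $\mu_{R,h}$ can be simulated exactly in constant expected time.*

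**Proof.** To update $u$, propose a uniform sign $s$. Draw a Poisson$(4\kappa)$ number of independent uniform vertices. Each drawn vertex $v$ independently vetoes the proposal with probability
$$\frac{2\kappa-s(h_u+nR_{uv}\sigma_v)}{4\kappa}.$$
The probability of no veto is $\exp\big(s(h_u+(R\sigma)_u)-2\kappa\big)\ge e^{-4\kappa}$. Repeat until a proposal is not vetoed. The accepted sign has the required law. ◀

### 8.1 Away from the Critical Temperature

The next lemma describes the two phases at low temperature. It is proved in the Appendix.

▶ **Lemma 14.** *Suppose that $\beta\lambda_1(W)>1$. There are constants $\eta,c>0$ and, for large $n$, a vector $\tau\in[0,\beta]^n$ with $\|\tau\|_\infty\ge2\eta$ such that:*
1. *the sets $\Omega^\pm=\{\sigma:\|J\sigma\mp\tau\|_\infty\le\eta\}$ satisfy $\mu(\Omega^+\cup\Omega^-)\ge1-e^{-cn}$;*
2. *the diagonal matrix $\Gamma$ with $\Gamma_{uu}=\operatorname{sech}^2(\max(\tau_u-\eta,0))$ satisfies $\|\Gamma^{1/2}J\Gamma^{1/2}\|\le1-c$.*

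**Proof of Theorem 5.1.** Run Glauber dynamics $X_t$ from the all-plus configuration for $Cn\log n$ steps, and multiply the result by a uniform sign. For the analysis, couple $X_t$ with a second chain $Y_t$ that uses the same vertices and the same uniform random numbers. Then $z_t=(X_t-Y_t)/2$ has entries in $\{0,1\}$.

**Case I: $\beta\lambda_1(W)<1$.** Take $Y_0\sim\mu$. An update at $u$ leaves a disagreement with probability
$$\tfrac12\big(\tanh(JX_t)_u-\tanh(JY_t)_u\big)\le(Jz_t)_u.$$
Hence $\mathbb Ez_{t+1}\le(1-\frac1n)\mathbb Ez_t+\frac1nJ\,\mathbb Ez_t$ entrywise. Since $\|J\|\le1-c$, we get $\Pr(X_t\ne Y_t)\le ne^{-ct/n}$.

**Case II: $\beta\lambda_1(W)>1$.** Take $Y_0\sim\mu^+=\mu(\cdot\mid\Omega^+)$. The law of $Y_t$ is pointwise at most $\mu/\mu(\Omega^+)\le3\mu$. The sets $\Omega^\pm$ are disjoint, and one flip cannot lead from one to the other. So, except with probability $e^{-cn}$, the chain $Y_t$ stays in $\Omega^+$ for $n^2$ steps. During this time its law is within $e^{-cn}$ of $\mu^+$.

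While $Y_t\in\Omega^+$ we have $(JX_t)_u\ge(JY_t)_u\ge\tau_u-\eta$. The disagreement probability is then at most $(\Gamma Jz_t)_u$. Set $z_t=0$ once $Y_t$ leaves $\Omega^+$. The recursion of Case I holds with $\Gamma J$ in place of $J$. The diagonal entries of $\Gamma$ lie in $[\operatorname{sech}^2\beta,1]$, so Lemma 14 gives $\mathbb E\|z_t\|_1\le Cne^{-ct/n}$. Finally, $\mu$ is within $e^{-cn}$ of the symmetrization of $\mu^+$.

In both cases the error after $Cn\log n$ steps is at most $1/n$. Lemma 13 gives the running time. ◀

### 8.2 At the Critical Temperature

Now let $\beta\lambda_1(W)=1$. Put $M=\sum_u\sigma_u$, and let $R$ be the matrix with zero diagonal and $R_{uv}=J_{uv}-1/n$ for $u\ne v$. Its entries are at most $\kappa/n$ in absolute value, where $\kappa=\beta+1$.

The supremum of $\beta\langle f,T_Wf\rangle-\langle f,1\rangle^2$ over unit vectors $f\in L^2$ is less than $1$. Otherwise, by compactness, it would be attained at a top eigenfunction of $T_W$ orthogonal to $1$, contrary to Proposition 3. Hence there is a constant $\gamma\in(0,1)$ such that, for large $n$,
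$$\lambda_{\max}(R)\le1-\gamma.\tag{9}$$

Let $\mu_y=\mu_{R,y\mathbf 1}$, with partition function $Z_y$. Since $e^{M^2/(2n)}$ is proportional to $\int e^{yM-ny^2/2}dy$, we have
$$\mu=\int\mu_y\,\rho(y)\,dy,\qquad\rho(y)\propto e^{-ny^2/2}Z_y,\qquad(\log\rho)'(y)=\mu_y[M]-ny.\tag{10}$$
The density $\rho$ is even. It is the law of $M/n$ under $\mu$ plus an independent centered Gaussian of variance $1/n$.

The next two lemmas are proved in the Appendix.

▶ **Lemma 15.** *There are a constant $y_0>0$ and an odd holomorphic function $g=g_n$ on $\{|y|<y_0\}$, real on the real axis and with $|g|\le1$, such that the following hold for every sufficiently small constant $y_1\le y_0/2$.*
1. *The function $\Psi$ defined by $\Psi(y^2)=y^2/2-\int_0^yg$ satisfies $\Psi''\ge c$ on $[0,y_1^2]$.*
2. *For real $|y|\le y_1$ we have $|\mu_y[M]-ng(y)|\le C\log n$, and $\mu_y\big(|M-ng(y)|\ge t\sqrt n\big)\le n^Ce^{-ct^2}$ for all $t\ge0$.*

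▶ **Lemma 16.** *If $y_1$ is a sufficiently small constant and $|y|\le y_1$, then $O(n\log^2n)$ steps of Glauber dynamics from a uniform configuration give an $n^{-3}$-sample from $\mu_y$.*

It remains to sample $y$. The density $\rho$ can have width $n^{-1/4}$, while in near-linear time we estimate $g$ only to within roughly $n^{-1/2}$. By (10), this could cause an error of roughly $n^{1/4}$ in $\log\rho$. Oddness and interpolation gain the missing factor $|y|$.

**Proof of Theorem 5.2.** Fix $y_1$ as in both lemmas. Put $k=\lceil2\log_2n\rceil$ and $N=\lceil\varepsilon^{-2}\log^{10}n\rceil$, so that $kN\le n$. The algorithm is the following.

1. At each of the $k$ Chebyshev nodes $y$ of $[-y_1,y_1]$, average $M/n$ over $N$ independent samples from $\mu_y$.
2. Interpolate these averages by a polynomial of degree less than $k$. Let $\hat g$ be its odd part.
3. Draw $y\in[-y_1,y_1]$ from the density $\hat\rho(y)\propto\exp\big(n\int_0^y\hat g-ny^2/2\big)$.
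4. Output a sample from $\mu_y$.

Samples from $\mu_y$ are produced by Lemmas 13 and 16. Their total error is $O(n^{-2})$, so we treat them as exact.

**Accuracy of $\hat g$:** By Lemma 15.2 and (2), with probability at least $1-1/n$ every average is within $C\log n/\sqrt{nN}$ of the value of $g$ at its node. Assume this event.

Let $p$ be the Taylor polynomial of $g$ of degree less than $k$. It is odd, and $|g(y)-p(y)|\le C2^{-k}|y|$ on $[-y_1,y_1]$. We use two classical facts [24]. Interpolation at the Chebyshev nodes increases the supremum norm by a factor at most $Ck$. By Markov's inequality, differentiating a polynomial of degree less than $k$ increases it by a factor at most $k^2/y_1$. Apply both to $\hat g-p$, which vanishes at $0$. We get
$$|\hat g(y)-g(y)|\le\delta|y|\quad\text{on }[-y_1,y_1],\qquad\delta=\frac{C\log^4n}{\sqrt{nN}}\le\frac{C\varepsilon}{\sqrt n\log n}.\tag{11}$$

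**Accuracy of $\hat\rho$:** Since $\|J\|=1+o(1)$, the free energy of $\mu$ satisfies $\Delta(m)\ge\frac1{12}\sum_um_u^4-o(n)$. By (4) and Hoeffding's inequality, $\mu(|M|\ge y_1n/2)\le e^{-cn}$. So $\rho$ has mass at most $e^{-cn}$ outside $[-y_1,y_1]$.

Let $s_*=y_*^2$, with $y_*\ge0$, minimize $\Psi$ on $[0,y_1^2]$. Then $\Psi(s)-\Psi(s_*)\ge c(s-s_*)^2$. Both densities are even, so consider $y\in[0,y_1]$ and put $s=y^2$. By (10), Lemma 15.2 and (11),
$$\begin{aligned}
\log\frac{\rho(y)}{\rho(y_*)}&=-n\big(\Psi(s)-\Psi(s_*)\big)+O\big(|s-s_*|^{1/2}\log n\big),\\
\log\frac{\hat\rho(y)}{\hat\rho(y_*)}&=-n\big(\Psi(s)-\Psi(s_*)\big)+O\big(n\delta|s-s_*|\big).
\end{aligned}$$
Both expressions are $O(n)$-Lipschitz in $y$ and vanish at $y_*$, so their exponentials have integral at least $c/n$.

Let $r=C_1\sqrt{\log n/n}$ with $C_1$ large. Where $|s-s_*|>r$, both expressions are at most $-3\log n$, so this region has mass $O(n^{-2})$ under both densities. Where $|s-s_*|\le r$, they differ by
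$$O\big(\sqrt r\log n+n\delta r\big)=O\Big(n^{-1/4}\log^{5/4}n+\frac{\varepsilon}{\sqrt{\log n}}\Big)=o(\varepsilon).$$
Hence $\hat\rho$ is within $o(\varepsilon)$ of $\rho$ in total variation. By (10) the output is an $\varepsilon$-sample.

**Running time:** Steps 1 and 4 take expected time $O(kNn\log^2n)=O(\varepsilon^{-2}n\log^{13}n)$. We always have $|\hat g|\le Ck$, so $\log\hat\rho$ varies by $O(1)$ on each of $nk$ equal subintervals. Step 3 is done by rejection sampling from the corresponding step function, in expected time $O(nk^2)$. ◀

## 9 Lower Bound for the Number of Queries

In this section and the next, $e=uv$ ranges over all pairs of vertices. We write $G+e$ and $G-e$ for $G$ with $e$ present and absent.

**Proof of Theorem 6.1.** Let $G\sim\mathcal G(n,1/2)$. Put $\xi_e=1$ if $e$ is an edge and $\xi_e=-1$ otherwise. Let $X=\sum_e\xi_e\sigma_u\sigma_v$.

Suppose first that $\sigma\sim\mu_G$. Put $t=\tanh(\beta/n)$ and $w=\mu_{G-e}[\sigma_u\sigma_v]$, and note that $|w|\le\tanh\beta$. Adding $e$ increases this correlation by $t(1-w^2)/(1+tw)\ge c/n$. Summing over $e$ gives $\mathbb EX\ge cn$.

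The ratio $\mu_{G+e}(\sigma)/\mu_{G-e}(\sigma)$ lies between $e^{-2\beta/n}$ and $e^{2\beta/n}$. So, given $\sigma$ and all the other pairs, $\xi_e$ has mean at most $\beta/n$ in absolute value. Reveal the pairs one at a time, conditionally on $\sigma$. This writes $X$ as a martingale with bounded increments plus a term of size at most $\beta n$. Thus $\mathbb EX^2\le Cn^2$.

Now let $X'$ be the same statistic for the output of an algorithm making at most $Q$ queries. Given the run of the algorithm, the unqueried $\xi_e$ are independent uniform signs. So $|\mathbb EX'|\le Q$ and $\mathbb EX'^2\le Q^2+n^2$.

We can couple $X$ and $X'$ to differ with probability at most $\varepsilon_0$. Cauchy–Schwarz then gives $cn-Q\le C\sqrt{\varepsilon_0}\,(n+Q)$. For small $\varepsilon_0$ this implies $Q=\Omega(n)$. ◀

The quadratic bounds use three standard facts about $G\sim\mathcal G(n,p)$, for $p$ in a compact subinterval of $(0,1)$.

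* **(a)** For an algorithm making at most $Q$ queries, the laws of its output at densities $p$ and $p'$ are within total variation distance $C|p-p'|\sqrt Q$. This follows from the chain rule, (1) and Pinsker's inequality.
* **(b)** If $Y(G)$ changes by $O(1/n)$ when one pair is changed, then $\operatorname{Var}Y=O(1)$ by the Efron–Stein inequality. Also $\frac d{dp}\mathbb EY=\sum_e\mathbb E[Y(G+e)-Y(G-e)]$.
* **(c)** With probability at least $1-e^{-n}$, every Ising or Potts configuration has weight within a factor $e^{O(\sqrt n)}$ of its weight on the complete graph at inverse temperature $\beta p$. This follows from Hoeffding's inequality and a union bound.

**Proof of Theorem 6.2.** Fix a closed interval of densities inside $(1/\beta,1)$, and let $Y=\log Z$. On the complete graph at inverse temperature $\beta p>1$, the event $|M|\le cn$ is exponentially unlikely. By (c), $\mathbb E\mu_G[M^2]\ge cn^2$. By (b),
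$$\frac d{dp}\mathbb EY=\frac\beta n\sum_e\mathbb E\mu_G[\sigma_u\sigma_v]+O(1)\ge cn.$$
Take $p'=p+C_1/n$ with $C_1$ large. By Chebyshev's inequality there is a number $\theta$ such that $Y<\theta-1$ at $p$ and $Y>\theta+1$ at $p'$, each with probability at least $0.95$. The algorithm's estimate exceeds $e^\theta$ with probability less than $0.4$ at $p$ and more than $0.6$ at $p'$. Now (a) gives $Q=\Omega(n^2)$. ◀

## 10 Counterexample at Critical Temperature: the Potts Model

We show that Theorem 4 fails for three or more colors. The hard instances converge to the constant graphon $p_c=\beta_q/\beta<1$, at which the Potts model is critical.

**Proof of Theorem 8.** Let $\alpha(\sigma)$ be the vector of color frequencies. The number of monochromatic pairs is $\sum_e\phi_e=(n^2\|\alpha\|^2-n)/2$.

On the complete graph at inverse temperature $\beta_q$, the colorings with frequencies $\alpha$ have total weight
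$$\exp\Big(n\Big(\frac{\beta_q}2\|\alpha\|^2-\sum_i\alpha_i\log\alpha_i\Big)+O(\log n)\Big).$$
By [10], the function of $\alpha$ in this exponent is maximized exactly at the uniform vector and at the permutations of $\big(\frac{q-1}q,\frac1{q(q-1)},\dots,\frac1{q(q-1)}\big)$. Let $e_0<e_1$ be the corresponding values of $\|\alpha\|^2$, and put $w=(e_1-e_0)/3$. Writing $\mu_G$ for the Potts measure, define
$$\mathcal A_0=\{\|\alpha\|^2\le e_0+w\},\qquad\mathcal A_1=\{\|\alpha\|^2\ge e_1-w\},\qquad Y(G)=\log\frac{\mu_G(\mathcal A_1)}{\mu_G(\mathcal A_0)}.$$
We always have $|Y|\le Cn$. By (c), if $p=p_c+o(1)$ then $\mathbb EY=o(n)$ and $\mathbb E\mu_G(\mathcal A_0\cup\mathcal A_1)\to1$. By (b), $\operatorname{Var}Y=O(1)$ and
$$\frac d{dp}\mathbb EY=\frac\beta n\sum_e\mathbb E\big(\mu_G[\phi_e\mid\mathcal A_1]-\mu_G[\phi_e\mid\mathcal A_0]\big)+O(1)\ge\frac{\beta wn}2-O(1).$$
Hence $\mathbb EY=0$ at some $p_n=p_c+o(1)$.

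For a large constant $C_1$, Chebyshev's inequality gives $\mathbb E\mu_G(\mathcal A_1)\le0.1$ at density $p_n-C_1/n$ and $\mathbb E\mu_G(\mathcal A_1)\ge0.9$ at density $p_n+C_1/n$. A $\frac14$-sample lies in $\mathcal A_1$ with probability at most $0.35$ in the first case and at least $0.65$ in the second. By (a), $Q=\Omega(n^2)$. ◀

## 11 Appendix

### 11.1 Proof of Lemma 14

Write $T=\beta T_W$. For measurable $m:[0,1]\to[-1,1]$ let $\mathcal F(m)=-\frac12\langle m,Tm\rangle+\int I(m)$.

**The minimizers:** A minimizing sequence has a weakly convergent subsequence. The quadratic term is weakly continuous because $T$ is compact, and $\int I(m)$ is weakly lower semicontinuous. So the limit is a minimizer and the integrals of $I$ converge. Since $I(t)-t^2/2$ is convex, the $L^2$ norms converge too, and the convergence is strong.

Every minimizer $m$ satisfies $m=\tanh(Tm)$. It is nonzero, because a small multiple of the top eigenfunction has negative free energy. The function $|m|$ is also a minimizer, so $|m|=\tanh(T|m|)$. Connectedness then gives $|m|>0$ almost everywhere. The equality $\mathcal F(m)=\mathcal F(|m|)$ and connectedness force $m$ to have constant sign. Finally, $s\mapsto\mathcal F(\sqrt s)$ is strictly convex, since the geometric mean is concave and $I(\sqrt s)$ is strictly convex. Hence the minimizers are $\pm m^\circ$, where $0<m^\circ\le\tanh\beta$.

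Let $m^n$ be the vector of averages of $m^\circ$ over $n$ equal intervals, and put $\tau=Jm^n$. Then $m^n\to m^\circ$ and $\tau\to\operatorname{artanh}m^\circ$ in $L^2$. In particular $\|\tau\|_\infty\ge2\eta$ if $\eta$ is small.

**Part 1:** By Proposition 3, $F(m)/n=\mathcal F(m)+o(1)$ uniformly in $m\in[-1,1]^n$. By the strong convergence of minimizing sequences, $\Delta(m)\ge cn$ unless $\|m\mp m^n\|\le\eta\sqrt n/(2\beta)$ for one choice of sign. In that case $\|Jm\mp\tau\|_\infty\le\eta/2$, and Hoeffding's inequality gives $\pi_m(\Omega^\pm)\ge1-2ne^{-cn}$. Apply (4) to the complement of $\Omega^+\cup\Omega^-$.

**Part 2:** Let $S$ be multiplication by $\sqrt{1-(m^\circ)^2}$. The compact self-adjoint operator $STS$ has a nonnegative kernel, so its norm is an eigenvalue with a nonnegative eigenfunction $f$. Since $(1-t^2)\operatorname{artanh}t<t$ for $0<t<1$,
$$STS(S^{-1}m^\circ)=S\operatorname{artanh}m^\circ<S^{-1}m^\circ$$
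almost everywhere. Taking the inner product with $f$ gives $\|STS\|<1$.

Multiplication by $\operatorname{sech}\tau$ converges strongly to $S$. Also $J\to T$ in norm and $T$ is compact. So for $\eta=0$ we have $\|\Gamma^{1/2}J\Gamma^{1/2}\|\to\|STS\|$. A positive $\eta$ changes this norm by at most $2\beta\eta$. Choose $\eta$ small. ◀

### 11.2 Proof of Lemma 15

By (9) and $I''\ge1$, the free energy of $\mu_y$ is $\gamma$-strongly convex. Its minimizer $m(y)$ is the unique solution of $m=\tanh(y\mathbf 1+Rm)$, and $\Delta(m)\ge\frac\gamma2\|m-m(y)\|^2$. Apply (4), using Hoeffding's inequality when $\|m-m(y)\|\le t/2$. For every unit vector $a$ we get
$$\mu_y\big(|a\cdot(\sigma-m(y))|\ge t\big)\le n^Ce^{-ct^2}.\tag{12}$$
Define $g(y)=\frac1n\sum_um_u(y)$. The tail bound in part 2 is a case of (12).

**Holomorphic extension:** Let $U=(\mathrm{Id}-R)^{-1}=\mathrm{Id}+RU$. We have $\|U\|\le1/\gamma$ and $\|Rz\|_\infty\le\kappa\|z\|/\sqrt n$. So $U$ and $UR$ have norm at most $1+\kappa/\gamma$ on $\ell^\infty$. The vector $w=y\mathbf 1+Rm(y)$ solves
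$$w=yU\mathbf 1-UR(w-\tanh w).$$
Let $y$ be complex with $|y|<y_0$, where $y_0$ is a small constant. The right side is then a contraction of a small ball around $0$ in $(\mathbb C^n,\|\cdot\|_\infty)$, whose radius does not depend on $n$. Its fixed point is odd and holomorphic in $y$, is real for real $y$, and satisfies $\|w\|_\infty\le C|y|$. Since $m(y)=\tanh w$, this extends $g$ as claimed.

**Part 1:** Put $v=U\mathbf 1$. Then $w=yv+O(|y|^3)$ and $m(y)=yv-U(w-\tanh w)$. As $U$ is symmetric,
$$g(y)=\frac yn\sum_uv_u-\frac{y^3}{3n}\sum_uv_u^4+O(|y|^5).$$
Moreover $\frac1n\sum_uv_u=\frac1n\mathbf 1^TU\mathbf 1\ge1/(1+\kappa)$. Thus
$$\Psi''(0)=\frac1{6n}\sum_uv_u^4\ge\frac1{6(1+\kappa)^4}.$$
The function $\Psi$ is holomorphic and bounded on $|s|<y_0^2$, uniformly in $n$. Cauchy's estimates give $\Psi''\ge c$ on $[0,y_1^2]$ for small $y_1$.

**The mean in part 2:** Write $m=m(y)$ and $z=\mu_y[\sigma]-m$. By (12), $\mu_y[(R(\sigma-m))_u^2]\le C\log n/n$. Expand the identity $\mu_y[\sigma_u]=\mu_y[\tanh(y+(R\sigma)_u)]$ around $w_u$ to obtain
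$$z_u=(1-m_u^2)(Rz)_u+O(\log n/n).$$
Since $\|m\|_\infty\le Cy_1$, inequality (9) gives $\gamma\|z\|\le Cy_1^2\|z\|+C\log n/\sqrt n$. For small $y_1$ it follows that $|\sum_uz_u|\le\sqrt n\|z\|\le C\log n$. ◀

### 11.3 Proof of Lemma 16

Let $X_t$ start from the uniform distribution and let $Y_t$ start from $\mu_y$. Couple them by using the same vertices and the same uniform random numbers. Fix $\eta>0$ with $\kappa\eta^2\le\gamma/2$. Call $\sigma$ *good* if $\|y\mathbf 1+R\sigma\|_\infty\le\eta$.

**Both chains stay good:** For small $y_1$ we have $\|y\mathbf 1+Rm(y)\|_\infty\le\eta/2$. By (12), the configurations that are not good have $\mu_y$-measure at most $e^{-c_1n}$, where $c_1$ does not depend on $y_1$.

At $y=0$ the minimum of the free energy is $0$. So (3) gives $Z_0\le n^C$, and hence $Z_y\le n^Ce^{y_1n}$. By McDiarmid's inequality, a uniform $\sigma$ satisfies $|\sigma^TR\sigma|\le2y_1n$ except with probability $e^{-cn}$. On this event $2^{-n}/\mu_y(\sigma)\le n^Ce^{3y_1n}$. An upper bound on the density with respect to $\mu_y$ is preserved by the dynamics. So if $y_1\le c_1/6$, both chains stay good for $n^2$ steps except with probability $e^{-cn}$. Stop the coupling if either ceases to be good.

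**Contraction:** Put $z=(X_t-Y_t)/2$, $V_1=\|z\|_1$ and $V_2=n\|Rz\|^2$. Note that $\|Rz\|_1\le\sqrt{V_2}$. By the mean value theorem, an update at $u$ replaces $z_u$ by $z_u'\in\{-1,0,1\}$ with
$$\mathbb Ez_u'=(\Gamma Rz)_u,\qquad\mathbb E|z_u'|\le|(Rz)_u|.$$
Here $\Gamma$ is a diagonal matrix, depending on the current states, with diagonal entries in $[1-\eta^2,1]$. Averaging over $u$ gives
$$n\,\mathbb E[V_1'-V_1]\le-V_1+\sqrt{V_2}.$$
Each column of $R$ has squared norm at most $\kappa^2/n$, and $\mathbb E(z_u'-z_u)^2\le2|z_u|+2|(Rz)_u|$. By (9) and the choice of $\eta$,
$$\begin{aligned}
n\,\mathbb E[V_2'-V_2]&\le2n\big\langle Rz,(R\Gamma-\mathrm{Id})Rz\big\rangle+2\kappa^2\big(V_1+\sqrt{V_2}\big)\\
&\le-\gamma V_2+2\kappa^2\big(V_1+\sqrt{V_2}\big).
\end{aligned}$$
Hence $\Phi=V_2+3\kappa^2V_1$ satisfies
$$n\,\mathbb E[\Phi'-\Phi]\le-\gamma V_2-\kappa^2V_1+5\kappa^2\sqrt{V_2}\le-c\Phi+C.$$
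We always have $\Phi\le Cn^2$. Set $\Phi=0$ once the coupling stops. From any pair of states, $\mathbb E\Phi\le C$ after $Cn\log n$ steps. So with probability at least $1/2$, either the coupling has stopped or there are at most $N_0$ disagreements, where $N_0$ is a constant.

**Coalescence:** Suppose there are at most $N_0$ disagreements. With probability bounded below, all of these vertices are chosen in the next $n$ steps. As long as no update has left a disagreement, the next one does so with probability at most $\kappa N_0/n$, whichever vertex is chosen. So with probability bounded below no update does, and the chains meet.

Thus in each block of $O(n\log n)$ steps the coupling meets or stops with probability at least $c$. After $O(\log n)$ blocks, the probability that the chains have not met is at most $n^{-3}$. ◀
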